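# The Price of Not Knowing the Step Size: Polyak Corrections and Optimal Tuning of Projected Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variants of online gradient descent match the regret *bound* of a well-tuned run. We determine what it costs to match the *actual loss* of every run. The answer is governed by the corrected energy $\mathcal E_T(\eta)=\frac\eta2\mathcal G_T(\eta)-\frac1{2\eta}\mathcal P_T(\eta)$, where $\mathcal G_T$ sums the squared gradients of the run with step size $\eta$ and the Polyak correction $\mathcal P_T$ sums its squared projection displacements. Consider smooth convex losses on any closed convex set, and all step sizes up to the stability threshold $2/\beta$. The minimax excess loss over all runs of energy at most $E$ is $\Theta(E\log\log T)$, for $E$ between a polylogarithmic floor and $T^{0.9}$. If no bound on the energy is known, one algorithm stays within $O(\mathcal E_T(\eta)\log T)$ of every run, up to a polylogarithmic term, and the factor $\log T$ is optimal. Neither guarantee depends on the dimension or the diameter, and every play is feasible. The threshold is sharp: any enlargement of the range beyond $2/\beta$ raises the excess to $\Omega(\sqrt{ET})$. Finally, every rule that adapts the step size along a single trajectory can lose $\Omega(\sqrt T)$ to a run of constant energy.

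## 1 Introduction

Projected online gradient descent (OGD) is the basic method for constrained online convex optimization (Zinkevich, 2003). Its performance depends heavily on the step size, which users often choose by trying many values and keeping the best run. An online learner cannot do this, because the best run is known only at the end.

Zhang (2026) sharpened the analysis of OGD with Polyak feasibility steps (Hutchinson and Alizadeh, 2025) by keeping the squared displacement caused by each projection. With exact projections, that argument bounds the regret of the run with step size $\eta$ against a feasible point $u$ by

$$\frac{\|u-x_1\|^2}{2\eta}+\mathcal E_T(\eta),\qquad \mathcal E_T(\eta)=\frac\eta2\mathcal G_T(\eta)-\frac1{2\eta}\mathcal P_T(\eta).\tag{1}$$

When gradients push against the boundary, $\mathcal E_T$ can stay bounded while $\mathcal G_T$ grows linearly. The bound is available only after a run has been executed. Zhang suggests using the correction to tune the step size, but does not formalize this.

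We show that $\mathcal E_T$ characterizes the cost of tuning. Write $L_T(\eta)$ for the loss of a run and $\hat L_T$ for the learner's loss. Given energy levels $E_0\le E_1$, our algorithm guarantees

$$\hat L_T\le L_T(\eta)+C\Big(\log\frac{E_1}{E_0}+\log\log T\Big)\max\{\mathcal E_T(\eta),E_0\}\tag{2}$$

for every stable step size with $\mathcal E_T(\eta)\le E_1$. Both logarithmic terms are necessary. The distance term of (1) does not appear in (2). In particular, if a low-energy run beats every fixed point by a wide margin, so does the learner.

**Table 1.** Leading terms, for gradient bound $G$ and diameter $D$.

| Method | Benchmark | Excess loss |
|---|---|---|
| Adaptive step sizes | best fixed point | $O(D\sqrt{\mathcal G_T})$ |
| Parameter-free methods | any fixed point $u$ | $O(\lVert u-x_1\rVert\sqrt{\mathcal G_T\log T})$ |
| Exponential weights over runs | every run | $O(GD\sqrt{T\log T})$ |
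| **This paper**, budget $E$ | every run of energy $\le E$ | $O(E\log\log T)$, optimal |
| **This paper**, no budget | every run | $O(\mathcal E_T(\eta)\log T)$, optimal |

Our contributions are the following.

- **The minimax price of tuning (Theorems 1 and 2).** We prove (2) and a matching lower bound.
- **A sharp threshold (Theorem 3).** The guarantee holds up to and including $\eta=2/\beta$, and fails by a polynomial factor on every larger range.
- **A barrier for step-size rules (Proposition 1).** No choice of step sizes along one projected trajectory achieves (2).

## 2 Related Work

**Data-dependent and parameter-free regret.** Adaptive step sizes give bounds in terms of the learner's own gradients (Auer et al., 2002; Duchi et al., 2011). Parameter-free methods also adapt to the distance to the comparator (McMahan and Orabona, 2014; Cutkosky and Orabona, 2018). These results compare the learner with fixed points. Corollary 2 recovers the leading parameter-free term and adds the Polyak correction of the best run. Our lower bound of order $\log(E_1/E_0)$ follows the argument of Streeter and McMahan (2012).

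**Competing with tuned algorithms.** The closest work is by Koolen et al. (2014), who match the realized regret of Hedge over a range of learning rates up to polylogarithmic factors. Banerjee et al. (2024) match the better of follow-the-leader and a worst-case bound. Bhaskara et al. (2020) combine finitely many algorithms with monotone regret bounds, losing a logarithmic factor. These guarantees multiply a nonnegative regret or regret bound, whereas the regret of OGD can be very negative. Han et al. (2013) compete with the losses of families of strategies, with worst-case bounds in terms of the horizon.

**Aggregation tools.** We borrow four devices:

- polynomial weights with implicit normalization (Audibert and Bubeck, 2009);
- corrections that cancel second-order terms (Cesa-Bianchi et al., 2007; Chen et al., 2021);
- aggregation at several resolutions (Gaillard and Gerchinovitz, 2015);
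- asymmetric combination of two experts (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011).

The new ingredients are inequalities between runs with different step sizes (Lemmas 1–3). They allow these devices to work without a diameter bound.

## 3 Problem Setup

### 3.1 Notation and Protocol

Norms are Euclidean, $[a]_+=\max\{a,0\}$, and $\langle q,v\rangle$ is the mean of $v$ when $q$ is a distribution. In round $t\le T$ the learner plays $x_t\in\mathcal X$, and then the loss $f_t$ is revealed. The learner knows $T$ and can project onto $\mathcal X$. Its total loss is $\hat L_T=\sum_t f_t(x_t)$.

The *run* with step size $\eta$ starts at a common point $x_1\in\mathcal X$ and follows

$$y_t^\eta=x_t^\eta-\eta\nabla f_t(x_t^\eta),\qquad x_{t+1}^\eta=\Pi_{\mathcal X}(y_t^\eta).$$

We put $\ell_t(\eta)=f_t(x_t^\eta)$ and $L_t(\eta)=\sum_{\tau\le t}\ell_\tau(\eta)$.

### 3.2 Assumptions

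**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. It may be unbounded.

**Assumption 2.** Each $f_t$ is convex with $\beta$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 3.** Step sizes range over $(0,\bar\eta]$, where $\beta\bar\eta\le2$.

We measure lengths in units of $\bar\eta G$ and losses in units of $\bar\eta G^2$. Unless stated otherwise, we may therefore take $G=\bar\eta=1$ and $\beta=2$.

### 3.3 Key Quantities and Performance Metric

Following Zhang (2026), let $\delta_t(\eta)=\|y_t^\eta-x_{t+1}^\eta\|^2$, $\mathcal P_T=\sum_t\delta_t$ and $\mathcal G_T(\eta)=\sum_t\|\nabla f_t(x_t^\eta)\|^2$.

**Definition 1 (Corrected energy).** Put $\mathcal E_t=\sum_{\tau\le t}e_\tau$, where

$$e_t(\eta)=\frac\eta2\|\nabla f_t(x_t^\eta)\|^2-\frac{\delta_t(\eta)}{2\eta}=\max_{z\in\mathcal X}\Big\{\langle\nabla f_t(x_t^\eta),x_t^\eta-z\rangle-\frac{\|x_t^\eta-z\|^2}{2\eta}\Big\}.\tag{3}$$

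The second form follows by completing the square, and the maximizer is $x_{t+1}^\eta$. Thus $0\le e_t(\eta)\le\eta/2$.

**Definition 2 (Overhead).** A learner has *overhead* $\varphi$ on $[E_0,E_1]$ if, for every loss sequence and every $\eta\in(0,1]$ with $\mathcal E_T(\eta)\le E_1$,

$$\hat L_T\le L_T(\eta)+\varphi\max\{\mathcal E_T(\eta),E_0\}.$$

For a randomized learner, $\hat L_T$ is replaced by its expectation.

## 4 Algorithm

The algorithm simulates the runs on the grid $\Gamma=\{j/T^2:1\le j\le T^2\}$ and plays a convex combination of their iterates. Its *budgets* are $M_s=2^{s+1}E_0$ for $0\le s<\nu$, where $\nu$ is the least integer with $M_{\nu-1}\ge2E_1$. For a large absolute constant $K$, set

$$m=\lceil2\log T\rceil,\qquad m'=\lceil3\log\log T\rceil,\qquad\kappa=K(\nu+m'),\qquad\Lambda_s=\kappa M_s.$$

**Candidates and charges.** A *candidate* is a pair $(\eta,M)$ of a grid point and a budget. It is *live* in round $t$ if $\mathcal E_{t-1}(\eta)\le M$. A *group* consists of the candidates with a given budget and with step size in a given interval $(2^{-j-1},2^{-j}]$.

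In each group, let $\mu_t$ be the distribution on live candidates proportional to $\exp(-m\mathcal E_{t-1}(\eta)/M)$. The *charge* of a live candidate in that group is

$$c_t(\eta,M)=e_t(\eta)+\langle\mu_t,e_t\rangle\in[0,1].$$

**Trackers.** A *tracker* for a set of candidates holds, before round $t$, a distribution $q_t$ on its live candidates and a score $F_{t-1}$. The score is $+\infty$ once none is live. The tracker has *rate* $\lambda$ if, whenever $F_{t-1}$ is finite,

$$F_t-F_{t-1}\ge\langle q_t,\ell_t+\lambda c_t\rangle.\tag{4}$$

**Merging.** Take trackers $(q^{(j)},F^{(j)})$ and discard those with infinite score. The operation $\mathrm{Merge}_k$ at scale $\Lambda$ returns the unique $F<\min_jF^{(j)}$ and the distribution $q$ defined by

$$\sum_j\Big(\frac{\Lambda}{F^{(j)}-F}\Big)^k=1,\qquad q=\sum_j\pi_jq^{(j)},\qquad\pi_j\propto(F^{(j)}-F)^{-k-1}.$$

**Combining budgets.** Define

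$$\psi(x)=\begin{cases}\dfrac{\exp(\nu x)}{\nu+1},&x\le0,\\[2mm]1-\dfrac{\nu}{(\nu+1)(1+x)^2},&x\ge0,\end{cases}\qquad \mathcal U_s(a,b)=a-\Lambda_s\int_{-\infty}^{(a-b)/\Lambda_s}\psi.$$

The case $a=+\infty$ is defined by taking limits.

**Algorithm 1.** Maintain the following trackers.

1. Each candidate $(\eta,M)$ has a point mass as its distribution and $L_t(\eta)+4\kappa\sum_{\tau\le t}c_\tau(\eta,M)$ as its score.
2. For each $s$ and each interval $((1+1/m)^{-j-1},(1+1/m)^{-j}]$, apply $\mathrm{Merge}_m$ at scale $\Lambda_s$ to the candidates of budget $M_s$ in that interval.
3. For each $s$, apply $\mathrm{Merge}_{m'}$ at scale $\Lambda_s$ to the resulting trackers. Add to the merged score the running total of its shortfalls in (4) with $\lambda=\kappa$. Call the result $(q^s,F^s)$.
4. Put $(p^0,U^0)=(q^0,F^0)$. For $s\ge1$, put
$$B^s=F^s-F_0^s+\Lambda_s+Z^s,\qquad w=\psi\Big(\frac{U^{s-1}-B^s}{\Lambda_s}\Big),$$
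$$U^s=\mathcal U_s(U^{s-1},B^s),\qquad p^s=(1-w)p^{s-1}+wq^s.$$
Here $Z^s$ starts at zero. After each round it increases by the least nonnegative amount that gives $(p^s,U^s)$ the rate $\lambda_s=\frac\kappa2(1-s/\nu)$.

In round $t$, play the mean of the iterates $x_t^\eta$ under $p_t^{\nu-1}$. If no candidate is live, play $x_1$.

## 5 Main Results

### 5.1 The Minimax Overhead

**Theorem 1 (Upper bound).** There are absolute constants $C,K,T_0$ with the following property. Let Assumptions 1–3 hold, $T\ge T_0$, and $\log^{10}T\le E_0\le E_1\le T/2$. Then Algorithm 1 plays in $\mathcal X$ in every round, and its overhead on $[E_0,E_1]$ is at most

$$C\big(\log(E_1/E_0)+\log\log T\big).$$

The algorithm is deterministic, so the losses may be chosen adaptively.

**Theorem 2 (Lower bound).** Let $T$ be large, $0<E_0\le E_1\le T/2$ and $E_0\le T^{0.9}$. Even for linear losses on $\mathbb R$, every learner has overhead at least

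$$\max\Big\{\tfrac14\log\log T,\ \tfrac12\log(E_1/E_0)-1\Big\}.$$

Taking $E_0=E_1=E$ shows that the minimax excess over all runs of energy at most $E$ is $\Theta(E\log\log T)$ for $\log^{10}T\le E\le T^{0.9}$.

### 5.2 Corollaries

We state these in the original units.

**Corollary 1 (No budget).** Under Assumptions 1–3 and for $T\ge T_0$, one algorithm satisfies

$$\hat L_T\le\inf_{0<\eta\le\bar\eta}\big\{L_T(\eta)+C\mathcal E_T(\eta)\log T\big\}+C\bar\eta G^2\log^{11}T.$$

**Corollary 2 (One subgradient per round).** Let the losses be convex, possibly nonsmooth, and suppose the learner sees only $g_t\in\partial f_t(x_t)$, with $\|g_t\|\le G$. For any $\bar\eta>0$ and $T\ge T_0$, one algorithm satisfies, for all $u\in\mathcal X$,

$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\inf_{0<\eta\le\bar\eta}\Big\{\frac{\|u-x_1\|^2}{2\eta}+C\Big(\frac\eta2\mathcal G_T-\frac{\mathcal P_T(\eta)}{2\eta}\Big)\log T\Big\}+C\bar\eta G^2\log^{11}T.$$

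Here $\mathcal G_T=\sum_t\|g_t\|^2$, and $\mathcal P_T(\eta)$ is the correction of the run on the linear losses $\langle g_t,\cdot\rangle$.

### 5.3 Limits of Tuning

**Theorem 3 (The threshold is sharp).** Let $G=1$ and $\beta=2$, and fix $\gamma\in(0,1]$. There is $c_\gamma>0$ such that the following holds for all large $T$ and all $0<E\le T$. There are a box $\mathcal X$ and an oblivious random loss sequence satisfying Assumption 2, together with a sequence-dependent $\eta^\star\in(1,1+\gamma]$, such that $\mathcal E_T(\eta^\star)\le E$ always and every learner has

$$\mathbb E[\hat L_T-L_T(\eta^\star)]\ge c_\gamma\sqrt{ET}.$$

For $E=\log^{10}T$, the excess thus jumps from polylogarithmic to at least $\sqrt T$ at the threshold.

A *step-size rule* starts at $x_1$ and plays $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\nabla f_t(x_t))$. The value $\eta_t\ge0$ may depend arbitrarily on $\mathcal X$, on $f_1,\dots,f_t$ and on internal randomness.

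**Proposition 1 (One trajectory is not enough).** There are a polyhedron in $\mathbb R^6$, oblivious random linear losses and a sequence-dependent $\eta^\star\in\{\frac12,1\}$ with $\mathcal E_T(\eta^\star)\le\frac14$ and $\mathcal G_T(\eta^\star)\ge T/4$, such that every step-size rule has

$$\mathbb E[\hat L_T-L_T(\eta^\star)]\ge\frac{T-1}{128\sqrt T}.$$

On this instance the correction cancels almost the entire gradient term, and Algorithm 1 has polylogarithmic excess.

## 6 Proof Overview

Lemma 1 shows that two low-energy runs can move apart only if the one with the larger step gains in cumulative loss. The difference of their losses can therefore replace the diameter. Polynomial weights fit this bound because their effective learning rate is inversely proportional to that difference.

The second-order error of aggregation must then be paid for by energy. This is direct for comparable step sizes. However, a run with a much smaller step can lose a round heavily while spending almost no energy. Lemmas 2 and 3 control such rounds through a monotone quantity attached to each pair of runs.

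Within a narrow interval of step sizes, the error is small enough to absorb a factor $\log T$. There are only $O(\log^2T)$ such intervals, which produces the term $\log\log T$ (Lemmas 4 and 5). Each further budget costs a constant amount of rate, which produces $\log(E_1/E_0)$. Appendix A gives the details.

## 7 Conclusion

The Polyak-corrected energy determines, up to constants, the minimax cost of competing with all stable step sizes of projected OGD. The result concerns achievable loss, and the algorithm is not practical as it stands: it simulates $T^2$ runs, and we have not optimized the constants or the floor $\log^{10}T$. It also uses exact projections, which is stronger access than the single constraint query of Hutchinson and Alizadeh (2025). Whether polylogarithmically many projections per round suffice remains open.

## A Proofs

In Lemmas 1–5 and the proof of Theorem 1, $C$ denotes absolute constants that do not depend on $K$. We first choose $K$ large and then $T_0$. Note that $\nu,m',\kappa=O(\log T)$, while every budget is at least $\log^{10}T$. When the round $t$ is fixed, we write $L,\mathcal E$ for $L_{t-1},\mathcal E_{t-1}$, and $\ell,e,c$ for $\ell_t,e_t,c_t$.

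### A.1 Lemma 1: Comparison of Two Runs

Define

$$h_t(\eta,\eta')=1+|L_{t-1}(\eta)-L_{t-1}(\eta')|+2\mathcal E_{t-1}(\eta)+2\mathcal E_{t-1}(\eta').$$

This quantity satisfies the triangle inequality. For $\eta>\eta'$, put

$$A_t(\eta,\eta')=L_t(\eta')-L_t(\eta)+2\mathcal E_t(\eta)-\frac{\|x_{t+1}^\eta-x_{t+1}^{\eta'}\|^2}{2(\eta-\eta')},\qquad a_t=A_t-A_{t-1}.$$

**Lemma 1.** Let $\eta,\eta'\in(0,1]$.

**(a)** If $\eta>\eta'$, then $a_t\ge0$, and hence $L_t(\eta)\le L_t(\eta')+2\mathcal E_t(\eta)$. For all pairs,
$$(\ell_t(\eta)-\ell_t(\eta'))^2\le\|x_t^\eta-x_t^{\eta'}\|^2\le2|\eta-\eta'|h_t.$$

**(b)** If $\eta>\eta'$, then $\ell_t(\eta')-\ell_t(\eta)\le a_t+6\sqrt{h_te_t(\eta)}$.

**(c)** For all pairs, $[\ell_t(\eta)-\ell_t(\eta')]_+^2\le2e_t(\eta)\big(1+2h_t|\eta-\eta'|/\eta\big)$.

**(d)** If $|\eta-\eta'|\le T^{-2}$, then $|L_T(\eta)-L_T(\eta')|\le1$ and $|\mathcal E_T(\eta)-\mathcal E_T(\eta')|\le7$.

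*Proof.* Fix a round with loss $f$. For the run $\eta$, let $x,x^+$ be consecutive iterates, $g=\nabla f(x)$, and $u=x-x^+=\eta(g+n)$. Then $n$ is an outward normal to $\mathcal X$ at $x^+$. This gives $\|u\|\le\eta$ and $\langle g,u\rangle\ge\|u\|^2/\eta$. Since $e=\langle g,u\rangle-\|u\|^2/(2\eta)$,

$$\|u\|^2/\eta\le\langle g,u\rangle\le2e.\tag{5}$$

Use primes for the other run, and put $d=x-x'$ and $d^+=x^+-x'^+$. A convex function with 2-Lipschitz gradient satisfies

$$f(x')-f(x)-\langle g,x'-x\rangle\ge\tfrac14\|g-g'\|^2\tag{6}$$

(Nesterov, 2004, Theorem 2.1.5). Adding the symmetric inequality gives $\langle g-g',d\rangle\ge\frac12\|g-g'\|^2$. Therefore $\|d-\eta'(g-g')\|\le\|d\|$.

**(a)** Let $\theta=\eta-\eta'>0$. We have
$$d^+=d-\eta'(g-g')-\eta'(n-n')-\theta u/\eta,\qquad\langle n,d^+\rangle\ge0\ge\langle n',d^+\rangle.$$
Taking the inner product with $d^+$ yields

$$\frac{\|d^+\|^2-\|d\|^2}{2\theta}\le-\frac{\langle u,d^+\rangle}{\eta}\le-\langle g,d^+\rangle=\langle g,x'-x\rangle+\langle g,u\rangle-\langle g,u'\rangle.\tag{7}$$

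By (5) for the primed run,
$$\langle g,u'\rangle\ge\|u'\|^2-\|g-g'\|\|u'\|\ge-\tfrac14\|g-g'\|^2.$$
With (5) and (6), the right side of (7) is therefore at most $f(x')-f(x)+2e$. Thus $a_t\ge0$. The other claims follow from $A_0=0$ and the Lipschitz bound.

**(b)** The first inequality of (7) gives $f(x')-f(x)\le a_t+\|u\|\|d^+\|/\eta$. Now use $\|u\|\le\sqrt{2\eta e}$ and $\|d^+\|\le\|d\|+2\eta\le4\sqrt{\eta h_t}$.

**(c)** Put $v=\langle g,d\rangle\ge f(x)-f(x')$, and assume $v>0$. By (3), $e\ge rv-r^2\|d\|^2/(2\eta)$ for all $r\in[0,1]$. If $\eta v\le\|d\|^2$, optimizing over $r$ gives $v^2\le2e\|d\|^2/\eta$. Otherwise $r=1$ gives $v\le2e\le1$, so $v^2\le2e$. Apply (a).

**(d)** Let $\theta=|\eta-\eta'|$. Nonexpansiveness gives $\|d^+\|\le\|d\|+\theta$. Hence $\|d\|\le T\theta$, and both $\|g-g'\|$ and $\|u-u'\|$ are at most $2T\theta$. On the convex cone $\|u\|\le\eta$, the function $\|u\|^2/(2\eta)$ has partial gradients of norm at most $1$ and $1/2$. Thus $|e-e'|\le7T\theta$. Sum over the rounds. ∎

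### A.2 Lemma 2: Runs with Very Different Step Sizes

**Lemma 2.** Fix $\eta\in\Gamma$ and $H\ge1$. There are numbers $z_t(\eta,H)\ge0$ with $\sum_tz_t(\eta,H)\le Cm\sqrt H$ and the following property. If $\eta'\in\Gamma$, $\eta'\le\eta/4$ and $h_t(\eta,\eta')\le H$, then

$$[\ell_t(\eta')-\ell_t(\eta)]_+^2\le CH\big(e_t(\eta)+e_t(\eta')+z_t(\eta,H)\big).$$

*Proof.* Split the grid points up to $\eta/4$ into $O(m)$ dyadic classes. For each class, let $t^\star\le T$ be the last round in which some member has $h_t(\eta,\cdot)\le H$, and let $\xi$ be such a member. This round exists because $h_1=1$.

Define $z_t$ as the sum over the classes of $H^{-1/2}a_t(\eta,\xi)\mathbf 1\{t\le t^\star\}$. By Lemma 1(a),
$$A_{t^\star}(\eta,\xi)\le h_{t^\star+1}(\eta,\xi)\le H+\sqrt{2H}+2.$$
This proves the bound on $\sum_tz_t$.

Now take $\eta'$ and $t$ as in the statement, and let $\xi$ be the member chosen for the class of $\eta'$. Since $t\le t^\star$, monotonicity gives $A_{t-1}(\eta,\xi)\le H$ and $2\mathcal E_{t-1}(\xi)\le H$. Write $h=h_t(\eta,\xi)$ and
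$$\Theta=\frac{\|x_t^\eta-x_t^\xi\|^2}{2(\eta-\xi)}.$$
The definition of $A_{t-1}$ gives $|L(\eta)-L(\xi)|\le H+\Theta$, so $h\le3H+\Theta$. Passing through $x_t^{\eta'}$ and applying Lemma 1(a),

$$\Theta\le\frac4{3\eta}\Big(2\eta H+\frac\eta2(H+h)\Big)=\frac{10}3H+\frac23h.$$

Hence $h\le19H$.

The steps $\eta'$ and $\xi$ are within a factor of two, so Lemma 1(c) gives $[\ell(\eta')-\ell(\xi)]_+^2\le CHe(\eta')$. Parts (a) and (b) give

$$[\ell(\xi)-\ell(\eta)]_+\le\min\{\sqrt{38H},\,a_t(\eta,\xi)\}+6\sqrt{19He(\eta)}.$$

The square of the minimum is at most $\sqrt{38H}\,a_t(\eta,\xi)\le CHz_t$. Combining the two estimates proves the lemma. ∎

### A.3 Lemma 3: Differences Between Mixtures

**Lemma 3.** Fix a budget $M$ and let $\Lambda=\kappa M$.

**(a)** A live candidate of budget $M$ has accumulated charge at most $5M$.

**(b)** There are $\zeta_t^M\in[0,1]$ with $\sum_t\zeta_t^M\le M$ and the following property. In round $t$, let $L^\star=\min\{L(\eta):\eta\in\Gamma,\ \mathcal E(\eta)\le M\}$. Let $q,q'$ be distributions on live candidates of budget at most $M$. If $R\ge\Lambda$ and both $\langle q,L\rangle$ and $\langle q',L\rangle$ are at most $L^\star+R$, then

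$$\langle q-q',\ell\rangle^2\le CR\min\Big\{1,\ \langle q+q',c\rangle+\frac R\Lambda\zeta_t^M\Big\}.$$

*Proof.* **(a)** Fix a group, and let $W_t$ be the normalizing sum of $\mu_t$. While the group has a live member, $\exp(-m)\le W_t\le\exp(m)$. Also
$$W_{t+1}\le W_t\Big(1-\frac m{2M}\langle\mu_t,e_t\rangle\Big).$$
Hence $\sum_{\tau<t}\langle\mu_\tau,e_\tau\rangle\le4M$, which proves (a).

We record a second consequence. The lifetime of a group splits into $O(m)$ periods, within each of which $W_t$ changes by a factor of at most two. Unnormalized weights never increase. Thus $\mu_t\le2\mu_{t_0}$ throughout a period that begins at $t_0$. For any nonnegative array $z$,

$$\sum_t\langle\mu_t,z_t\rangle\le Cm\max_\eta\sum_tz_t(\eta).\tag{8}$$

**(b)** Let $Y_t(H)$ be the sum of $\langle\mu_t,z_t(\cdot,H)\rangle$ over all groups with a live member. There are $O(m^2)$ groups, so Lemma 2 and (8) give $\sum_tY_t(H)\le Cm^4\sqrt H$.

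Take live candidates $i,j$ of budget at most $M$. Let $H$ be the least power of two that is at least $7(M+L_i+L_j-2L^\star)$. Then $h_t(i,j)\le H$. We claim that

$$(\ell_i-\ell_j)^2\le CH\big(c_i+c_j+Y_t(H)\big).\tag{9}$$

By symmetry, assume $\ell_j\ge\ell_i$. If $\eta_j\ge\eta_i/8$, then (9) follows from Lemma 1(c).

Otherwise, let $i'$ be any live member of the group of $i$. Then $\eta_j\le\eta_{i'}/4$, and Lemma 1(a) gives $L^\star\le L_{i'}\le L_j+2M$. Hence $h_t(i',j)$ and $h_t(i',i)$ are at most $H$. Apply Lemma 2 to $\ell_j-\ell_{i'}$ and Lemma 1(c) to $\ell_{i'}-\ell_i$:
$$(\ell_j-\ell_i)^2\le CH\big(e_j+e_{i'}+z_t(\eta_{i'},H)\big).$$
Averaging over $i'\sim\mu_t$ proves (9).

Now draw $i\sim q$ and $j\sim q'$. Then $\mathbb EH\le CR$, so Markov's inequality gives $\Pr(H=2^k)\le C(R/\Lambda)\min\{1,\Lambda2^{-k}\}$. Set

$$\zeta_t^M=\min\Big\{1,\ \sum_{k\ge0}\min\{1,\Lambda2^{-k}\}Y_t(2^k)\Big\}.$$

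Then $\sum_t\zeta_t^M\le Cm^4\sqrt{\kappa M}\le M$. By Cauchy–Schwarz,
$$\langle q-q',\ell\rangle^2\le\mathbb EH\cdot\mathbb E\big[(\ell_i-\ell_j)^2/H\big].$$
The claim follows from (9) and $(\ell_i-\ell_j)^2\le2H$. ∎

### A.4 Lemmas 4 and 5: A Single Budget

Call a tracker *accurate* at scale $\Lambda$ if, whenever it has a live candidate,

$$F\le\min_{\text{live}}L+C\Lambda,\qquad\langle q,|L-F|\rangle\le C\Lambda.\tag{10}$$

For a merge, put $R_j=F^{(j)}-F$. Write $\ell^{(j)},c^{(j)}$ for means under $q^{(j)}$, and $\bar\ell,\bar c$ for means under $q$.

**Lemma 4.** Let $\Lambda=\kappa M$ and $1\le k\le m$. Apply $\mathrm{Merge}_k$ to at most $\exp(k)$ accurate trackers of rate $\lambda\in[0,4\kappa]$. Then $R_j\ge\Lambda$, $\sum_j\pi_jR_j\le3\Lambda$, and the result is accurate. If $(\ell^{(j)}-\bar\ell)^2\le CR_j$ for all $j$ in some round, the next score satisfies

$$F^+-F\ge\bar\ell+\tfrac34\lambda\bar c-24k\sum_j\pi_j\frac{(\ell^{(j)}-\bar\ell)^2}{R_j}.\tag{11}$$

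*Proof.* The numbers $\alpha_j=(\Lambda/R_j)^k$ sum to one, so $R_j\ge\Lambda$. Also $\pi_j\propto\alpha_j/R_j$. By the power-mean inequality,
$$\sum_j\pi_jR_j=\frac{\Lambda}{\sum_j\alpha_j^{1+1/k}}\le3\Lambda.$$
Together with $F<\min_jF^{(j)}$, this gives accuracy.

Put
$$D_j=\ell^{(j)}+\lambda c^{(j)},\qquad\bar D=\sum_j\pi_jD_j,\qquad V=\sum_j\pi_j\frac{(D_j-\bar D)^2}{R_j}.$$
Let $\omega=12kV$ and $y_j=(D_j-\bar D+\omega)/R_j$. Since $\kappa^2\le\Lambda$, we have $(D_j-\bar D)^2\le CR_j$ and $V\le C$. For large $T$, it follows that $|y_j|\le1/(4k)$ and $\omega\le\Lambda/(12k)$.

On this range, Taylor's theorem gives $(1+y)^{-k}\le1-k(y-3ky^2)$. Moreover,
$$\sum_j\pi_jR_j(y_j-3ky_j^2)\ge\omega-6kV-6k\omega^2/\Lambda\ge0.$$
Therefore $\sum_j\alpha_j(1+y_j)^{-k}\le1$.

Each new input score exceeds $F+\bar D-\omega$ by at least $R_j(1+y_j)>0$. The sum that defines the merge is increasing in $F$, so $F^+\ge F+\bar D-\omega$. Finally,
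$$V\le2\sum_j\pi_j\frac{(\ell^{(j)}-\bar\ell)^2}{R_j}+\frac{2\lambda^2\bar c}{\Lambda},\qquad\frac{24k\lambda^2}{\Lambda}\le\frac\lambda4.$$
This proves (11). ∎

**Lemma 5.** The tracker $(q^s,F^s)$ has rate $\kappa$ and is accurate at scale $\Lambda_s$. Its initial score lies in $[-C\Lambda_s,0]$.

*Proof.* Write $M=M_s$ and $\Lambda=\Lambda_s$. The trackers of Step 1 have rate $4\kappa$, and they are accurate by Lemma 3(a).

In Step 2, any two step sizes satisfy $|\eta_i-\eta_j|\le\min\{\eta_i,\eta_j\}/m$. Lemma 1(c) gives
$$(\ell_i-\ell_j)^2\le2(c_i+c_j)\big(1+2h_t(i,j)/m\big).$$
Also $h_t(i,j)\le R_i+R_j+C\Lambda$, whose mean over $i\sim\pi$ is at most $CR_j$. By Cauchy–Schwarz,
$$(\ell_j-\bar\ell)^2\le C(R_j/m)(c_j+\bar c).$$
The last term of (11), with $k=m$, is therefore at most $C\bar c\le\kappa\bar c$. So Step 2 yields accurate trackers of rate $2\kappa$.

Step 3 merges $O(m^2)\le\exp(m')$ trackers. By accuracy, both $\langle q^{(j)},L\rangle$ and $\langle q,L\rangle$ are at most $L^\star+CR_j$. Lemma 3(b) gives
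$$(\ell^{(j)}-\bar\ell)^2\le CR_j\min\{1,\ c^{(j)}+\bar c+(R_j/\Lambda)\zeta_t^M\}.$$
Hence (11) yields
$$F^+-F\ge\bar\ell+\tfrac32\kappa\bar c-Cm'(\bar c+\zeta_t^M)\ge\bar\ell+\kappa\bar c-Cm'\zeta_t^M.$$
The shortfalls total at most $Cm'M\le\Lambda$, so adding them preserves accuracy. The initial score is nonpositive by construction, and (10) bounds it from below. ∎

### A.5 Proof of Theorem 1

We first record properties of Step 4. Put $x=(a-b)/\Lambda_s$ and $w=\psi(x)$. The function $\mathcal U_s$ has partial derivatives $1-w$ and $w$, so it is nondecreasing in both arguments. Direct integration gives

$$\mathcal U_s\le a,\qquad|\mathcal U_s-\min\{a,b\}|\le\Lambda_s,\qquad(1-w)|a-\mathcal U_s|+w|b-\mathcal U_s|\le2\Lambda_s.\tag{12}$$

For $x\ge-C$, using either one-sided derivative at zero,

$$\psi'(x)(1+|x|)\le2(1-w),\qquad\psi'(x)(1+|x|)^2\le C\nu w.\tag{13}$$

Within distance $C(1+|x|)/\sqrt{\Lambda_s}$ of such an $x$, both $\psi$ and $\psi'$ change by bounded factors. This holds because $\nu/\sqrt{\Lambda_s}\to0$.

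We prove by induction on $s$, and then on time, that the increments of $Z^s$ exist and that

$$Z^s\le\Lambda_s,\qquad\langle p^s,|L-U^s|\rangle\le C\Lambda_s.\tag{14}$$

For $s=0$, put $Z^0=0$ and use Lemma 5, which also gives the rate $\lambda_0$. For $s\ge1$, the first bound in (14) implies the second. Indeed, it gives $|B^s-F^s|\le C\Lambda_s$. By (12) and Lemma 5, the mean in (14) then exceeds its value at level $s-1$ by at most $C\Lambda_s$. The scales double, so the constant is uniform in $s$.

Consider a round, and write $\Lambda=\Lambda_s$, $a=U^{s-1}$ and $b=B^s$. If $a=\infty$, then $p^s=q^s$ and $U^s-B^s$ is constant. In that case Lemma 5 shows that no increment is needed.

Suppose that $a$ is finite, and let $L^\star$ refer to the budget $M_s$. By (10) and (14),
$$a\ge L^\star-C\Lambda\ge b-C\Lambda,$$
so $x\ge-C$. Furthermore, $\langle p^{s-1},L\rangle$ and $\langle q^s,L\rangle$ are at most $L^\star+C\Lambda(1+|x|)$.

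Let $\bar c_0,\bar c_1$ be the mean charges under $p^{s-1}$ and $q^s$, and put
$$D_0=\langle p^{s-1},\ell\rangle+\lambda_{s-1}\bar c_0,\qquad D_1=\langle q^s,\ell\rangle+\kappa\bar c_1.$$
With $\zeta=\zeta_t^{M_s}$, Lemma 3(b) and $\kappa^2\le\Lambda$ give

$$(D_0-D_1)^2\le C\Lambda(1+|x|)\min\{1,\ \bar c_0+\bar c_1+(1+|x|)\zeta\}.\tag{15}$$

Suppose $Z^s$ increases by $\omega\in[0,\sqrt\Lambda]$. By monotonicity, the new score is at least $\mathcal U_s(a+D_0,b+D_1+\omega)$. Inequality (15) keeps the argument of $\psi$ within the neighborhood described after (13). By Taylor's theorem, the score therefore increases by at least

$$(1-w)D_0+wD_1-C\psi'(x)\frac{(D_0-D_1)^2}{\Lambda}+\frac{w\omega}C.$$

By (13) and (15), the subtracted term is at most $C(1-w)\bar c_0+C\nu w(\bar c_1+\zeta)$. We have
$$\lambda_{s-1}-\lambda_s\ge K/2,\qquad\kappa-\lambda_s\ge K\nu/2.$$
For large $K$, these margins absorb the two charge terms. The choice $\omega=C\nu\zeta\le\sqrt\Lambda$ absorbs the remaining term and gives the rate $\lambda_s$. Thus the least increment exists, and the increments total at most $C\nu M_s\le\Lambda_s$. This completes the induction.

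Initially $U_0^{s-1}\le0$ and $B_0^s=\Lambda_s$, so $x\le-1$. Hence
$$U_0^{\nu-1}\ge F_0^0-\exp(-\nu)\sum_{s<\nu}\Lambda_s\ge-C\Lambda_0.$$

Now let $\mathcal E_T(\eta)\le E_1$, and put $E=\max\{\mathcal E_T(\eta),E_0\}$. Choose $\eta'\in\Gamma$ within $T^{-2}$ of $\eta$, and choose $s$ with $2E\le M_s\le4E$. By Lemma 1(d), the candidate $(\eta',M_s)$ is still live after round $T$. Convexity, (4), (12) and Lemma 5 give

$$\hat L_T\le U_T^{\nu-1}-U_0^{\nu-1}\le U_T^s+C\Lambda_0\le F_T^s+C\Lambda_s\le L_T(\eta)+C\kappa E.$$

Since $\nu\le2+\log_2(E_1/E_0)$, this is the stated overhead. Every play is a convex combination of feasible points. ∎

### A.6 Proofs of the Corollaries

For Corollary 1, take $E_0=\log^{10}T$ and $E_1=T/2$. The latter bounds the energy of every run.

For Corollary 2, apply Corollary 1 to the linear losses $\langle g_t,\cdot\rangle$, for which $\beta=0$. The projection inequality $\|x_{t+1}^\eta-u\|^2\le\|y_t^\eta-u\|^2-\delta_t(\eta)$ gives
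$$\langle g_t,x_t^\eta-u\rangle\le e_t(\eta)+\frac{\|x_t^\eta-u\|^2-\|x_{t+1}^\eta-u\|^2}{2\eta}.$$
Summing yields (1). Finally, $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle$ by convexity. ∎

### A.7 Proof of Theorem 2

Let $\mathcal X=\mathbb R$ and $x_1=0$. Use the losses $f_t(x)=\sigma_tx$, with independent uniform signs, up to a stopping time $\tau\le T$. Use zero losses afterwards. We may replace randomized plays by their means, and every learner then has $\mathbb E\hat L_T=0$. With $S_n=\sum_{t\le n}\sigma_t$,

$$L_T(\eta)=-\frac\eta2(S_\tau^2-\tau),\qquad\mathcal E_T(\eta)=\frac{\eta\tau}2.$$

The binomial tail is asymptotic to the normal tail when $x^3/\sqrt n\to0$ (Feller, 1968, Section VII.6). Hence there is an absolute $x_0$ such that, for all large $n$,

$$\Pr(S_n\ge x\sqrt n)\ge\exp(-x^2)\qquad\text{for }x_0\le x\le n^{1/7}.\tag{16}$$

Suppose that a learner has overhead $\varphi$.

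**The iterated logarithm.** Consider the $\Omega(\log T)$ powers of two $n\in[2T^{0.9},T]$. Let $\tau$ be the first one with $S_n^2\ge\frac n3\log\log T$, or the last one if there is none. Given the first $n/2$ signs, symmetry and (16) show that the test at $n$ succeeds with probability at least $(\log T)^{-2/3}$. Thus some test succeeds with probability $1-o(1)$.

The run $\eta=2E_0/\tau\le1$ has energy $E_0$. Taking expectations in Definition 2,
$$\varphi\ge\mathbb E[S_\tau^2/\tau]-1\ge\tfrac14\log\log T.$$

**The range of energies.** We may assume $\varphi\le\log T$. Take $\tau=T$ and $W=\varphi E_0-\hat L_T$, so that $\mathbb EW=\varphi E_0$. Letting $\eta\to0$ in Definition 2 shows that $W\ge0$.

The run $\eta=2E_1/T$ gives $W\ge E_1(S_T^2/T-1-\varphi)$. Apply (16) with $x^2=\varphi+2$, which is large by the first part:
$$E_1\exp(-\varphi-2)\le\varphi E_0\le E_0\exp(\varphi).$$
Hence $\varphi\ge\frac12\log(E_1/E_0)-1$. ∎

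### A.8 Proof of Theorem 3

We construct an expanding recursion in which the step size can encode all future signs. Constants in this proof depend on $\gamma$.

Choose an even $k$ with $(1+\gamma)^k\ge6$. Let $n=\lfloor(T-1)/(k+2)\rfloor$, let $b=c\sqrt{E/T}$ for a small $c>0$, and let $a=32b/\gamma$. Use coordinates $(z,v_1,\dots,v_n)$ on
$$\mathcal X=[-2a,2a]\times[-b,b]^n.$$
Start from $z=-a(1+3\gamma/4)$ and $v=0$.

The first loss is $-az$. For $s=1,\dots,n$, present the following block, where the $\sigma_s$ are independent uniform signs:

1. one round of $(z-v_s)^2/8$;
2. $k$ rounds of $z^2+v_s^2$;
3. one round of $\sigma_s(8bz-v_s/2)$.

Any remaining losses are zero. Assumption 2 holds when $c$ is small. The quadratic losses are nonnegative and the signed losses have conditional mean zero. Thus every learner has $\mathbb E\hat L_T\ge-2a^2$.

For $\eta\in[1+\gamma/2,1+\gamma]$, put $Q=(1-\eta/4)(2\eta-1)^k\ge3$. Let $z_s$ be the first coordinate of the run at the start of block $s$. As long as this coordinate is not clipped,

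$$z_1=a(\eta-1-3\gamma/4),\qquad z_{s+1}=Qz_s-8b\eta\sigma_s.$$

One solution of the recursion is
$$z_s^\star(\eta)=8b\eta\sum_{j=s}^nQ^{s-j-1}\sigma_j.$$
It satisfies
$$\frac{4b\eta}Q\le\sigma_sz_s^\star\le\frac{12b\eta}Q\le8b.$$
As $\eta$ crosses its interval, $z_1$ moves from $-8b$ to $8b$. By continuity, some $\eta^\star$ satisfies $z_1=z_1^\star(\eta^\star)$.

Consider the run $\eta=\eta^\star$. By induction it has $z_s=z_s^\star$ for all $s$, because $|z|\le24b\le2a$ throughout every block. The first round of block $s$ gives $v_s$ the sign of $z_s$, which is $\sigma_s$. The next $k$ rounds reverse this sign an even number of times and leave
$$|v_s|=\min\{b,\ (2\eta-1)^k\eta|z_s|/4\}=b.$$
So $v_s=\sigma_sb$ before $\sigma_s$ is revealed.

In the last round of the block, this coordinate contributes loss $-b/2$. It contributes no energy, since (3) separates over the coordinates of a box. All other contributions to loss and energy are $O(b^2)$ per round. Therefore
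$$\mathcal E_T(\eta^\star)\le C_\gamma b^2T,\qquad L_T(\eta^\star)\le-nb/2+C_\gamma b^2T.$$
Since $b\le c$, a small enough $c$ gives energy at most $E$ and expected excess at least $nb/4\ge c_\gamma\sqrt{ET}$. ∎

### A.9 Proof of Proposition 1

Let $\alpha=1/(2\sqrt T)$, and take $\mathcal X=\mathcal Y\times\mathcal Y$ with
$$\mathcal Y=\{(p,q,z):|z|\le\alpha p,\ q\le p\}.$$
Start the two factors at $(\frac12,0,0)$ and $(0,-\frac14,0)$. The first loss is $(p^{(1)}-q^{(2)})/2$. After a step of size $\eta$,
$$p^{(1)}=\tfrac12[1-\eta]_+,\qquad p^{(2)}=\tfrac14[\eta-\tfrac12]_+.$$
Thus $p^{(1)}+p^{(2)}\ge1/8$ for every $\eta\ge0$.

Now select one factor uniformly at random. On that factor, use the nonnegative losses $(\alpha p+\sigma_tz)/2$, with independent uniform signs. Let $\eta^\star=1$ if the first factor is selected, and $\eta^\star=1/2$ otherwise. This run has $p=0$ in the selected factor, so it minimizes every later loss. It incurs no further loss or energy. Hence $\mathcal E_T(\eta^\star)\le1/4$, while $\mathcal G_T(\eta^\star)\ge T/4$.

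The vector $(1,0,-\sigma_t\alpha)$ lies in the cone $\mathcal Y$ and is orthogonal to the gradient. For a step of any size, optimality of the projection therefore gives
$$p^+-p\ge\sigma_t\alpha(z^+-z)\ge-\alpha^2(p^++p).$$
It follows that $p^+\ge(1-2\alpha^2)p$. So a step-size rule always keeps at least half of the value of $p$ that it had after the first round. Its expected excess is at least
$$(T-1)\cdot\frac\alpha2\cdot\frac12\cdot\frac1{16}=\frac{T-1}{128\sqrt T}.\qquad∎$$
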